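\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\done}{\hfill$\square$\par\medskip}

\title{Short Proofs for Secret Communication with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Short, self-contained proofs are given for both theorems of G\"und\"uz, Brown and Poor on wiretap channels with feedback. Their achievable rate for discrete memoryless forward and backward channels is obtained from ordinary channel codes and a single hash function, without key generation or a wiretap coding theorem. Their result that the Schalkwijk--Kailath scheme achieves the secrecy capacity of the Gaussian channel with perfect feedback is reduced to one data processing inequality. As in the original proof, the noise covariance is taken to be nonsingular. It is shown that this assumption cannot be dropped, and the secrecy capacity is also found in the singular case.
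\end{abstract}

\section{Introduction}

Shannon \cite{Shannon} showed that a message can be hidden completely from an eavesdropper by a shared key of the same length. Wyner \cite{Wyner} found that channel noise can take the place of the key when the eavesdropper's channel is degraded, and Csisz\'ar and K\"orner \cite{CK} determined the secrecy capacity of a general discrete memoryless broadcast channel.

Feedback can raise this capacity \cite{Maurer}. G\"und\"uz, Brown and Poor \cite{GBP} established two theorems on its effect. The first gives a secrecy rate when the receiver, Bob, has a noisy backward channel to the transmitter, Alice, and the eavesdropper, Eve, hears both directions. The argument obtains a key from the theorem of \cite{CK}, splits the message, and combines a one-time pad with a doubly partitioned wiretap code. It is outlined for a special case, and the general case is referred to \cite{CK}. Related results for secure feedback \cite{AFJK}, a shared key \cite{KL} and generalized feedback \cite{BPS} also combine a secret key with a wiretap code. The second theorem states that the Schalkwijk--Kailath (SK) scheme \cite{SK} achieves the secrecy capacity of a Gaussian channel with perfect feedback. It has been extended to colored noise by Li, Liang, Poor and Shamai \cite{LLPS}, and to bosonic channels by Ding and Guha \cite{DG}.

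We begin by proving the first theorem in full. Alice and Bob send each other uniform indices with ordinary channel codes, and Alice picks her index so that the \emph{pair} hashes to the message. Neither index has to be secret. Only Eve's total uncertainty about the pair matters, and Bayes' rule gives it at once. One estimate therefore replaces the secrecy of the key, the secrecy of the forward code, and the argument that joins them. The tools are known. The hashing lemma is a form of privacy amplification \cite{BBCM,Hayashi}, and inverting a hash in front of a one-way channel code or superposition code appears in \cite{HM,MH}. Ahmadi and Safavi-Naini \cite{AS} derive a key from the randomness of both directions. What we add is a hash of both indices that Alice can invert in her own index.

We then turn to the Gaussian theorem. We keep the observation of \cite{GBP}, also used in \cite{LLPS,DG}, that only the first SK input depends on the message. In \cite{GBP} it is followed by a chain of conditional entropies, a vector Gaussian maximization and a $3\times3$ determinant. In \cite{DG} Eve's two observations are bounded separately, through a Markov chain that correlated noises need not satisfy. We instead split one common Gaussian term off Eve's noises, as is customary for degraded Gaussian channels. Her entire observation is then a degraded version of one use of a scalar channel. The proof in \cite{GBP} needs a nonsingular noise covariance, although the statement there omits this. We prove the theorem under the same assumption, show that it is false without it, and find the secrecy capacity in all remaining cases.

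Logarithms are to base two, $X^n=(X_1,\ldots,X_n)$, and $[m]=\{1,\ldots,m\}$. We write $P(A|T)$ for the conditional probability of the realized value of $A$ given $T$.

\section{System Model and Definitions}\label{s:model}

There are two independent memoryless channels with finite alphabets. The forward channel $p(y_f,z_f|x_f)$ goes from Alice to Bob and Eve, and the backward channel $p(y_b,z_b|x_b)$ goes from Bob to Alice and Eve. Eve's outputs are $Z_f$ and $Z_b$.

\begin{defn}
In a code of length $n$, the message $W$ is uniform on a set $[m]$. Alice computes her $i$-th input from $W$, $Y_b^{i-1}$ and private randomness. Bob computes his $i$-th input from $Y_f^{i-1}$, $X_b^{i-1}$ and private randomness, and finally forms an estimate $\hat W$ from $(Y_f^n,X_b^n)$.
\end{defn}

\begin{defn}
A secrecy rate $R$ is achievable if some sequence of codes satisfies
\[
\liminf_{n\to\infty}\frac1n\log m\ge R,\qquad
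P_e\triangleq\Pr\{\hat W\ne W\}\to0,\qquad
\frac1n I(W;Z_f^n,Z_b^n)\to0 .
\]
The secrecy capacity $\mathcal C_{sf}$ is the largest achievable rate.
\end{defn}

These conditions imply that the equivocation rate $\frac1nH(W|Z_f^n,Z_b^n)$ is at least $R$ in the limit, which is the criterion of \cite{GBP}. By a diagonal argument, a limit of achievable rates is achievable.

\section{An Achievable Secrecy Rate}

The secrecy analysis rests on the following standard hashing bound (cf.\ \cite{BBCM,Hayashi}).

\begin{lem}\label{l:hash}
Let $A$ be a discrete random variable and $T$ any random variable. Let $F$ be a random map into $[m]$, independent of $(A,T)$, with $\Pr\{F(a)=F(a')\}\le1/m$ whenever $a\neq a'$. Then
\[
H(F(A)\,|\,T,F)\ \ge\ \log m-\E\log\bigl(1+mP(A|T)\bigr).
\]
\end{lem}

\noindent\textbf{Proof:} The left side equals $-\E\log\sum_{a:F(a)=F(A)}P(a|T)$. Given $(A,T)$, the sum has mean at most $P(A|T)+1/m$. Apply Jensen's inequality.\done

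The next result is Theorem 3.1 of \cite{GBP}. The condition $I(U_f;Z_f)\ge I(U_f;Y_f)$ imposed there is not needed.

\begin{thm}\label{t:ach}
Let $U_f\to V_f\to X_f\to(Y_f,Z_f)$ and $V_b\to X_b\to(Y_b,Z_b)$ be independent Markov chains on finite alphabets. Then $R_s$ is achievable whenever
\[
0\le R_s\le\min\bigl\{I(V_f;Y_f),\ I(V_f;Y_f|U_f)-I(V_f;Z_f|U_f)+I(V_b;Y_b)-I(V_b;Z_b)\bigr\}.
\]
\end{thm}

\noindent\textbf{Proof:} The senders can simulate $p(x_f|v_f)$ and $p(x_b|v_b)$, so we regard $V_f$ and $V_b$ as the channel inputs. Put
\[
I_1=I(U_f;Y_f),\quad I_2=I(V_f;Y_f|U_f),\quad I_3=I(V_b;Y_b),\quad I_E=I(V_f;Z_f|U_f)+I(V_b;Z_b).
\]
Since $I_1+I_2=I(V_f;Y_f)$, it suffices to achieve every $R>0$ such that, for some $\delta\in(0,1)$,
\begin{equation}\label{e:rates}
R<(1-\delta)(I_1+I_2)\qquad\text{and}\qquad R+I_E<(1-\delta)(I_2+I_3).
\end{equation}
Let $m=2^{\lceil nR\rceil}$ and $m_\ell=2^{\lfloor n(1-\delta)I_\ell\rfloor}$ for $\ell=1,2,3$. By the first inequality, $m$ divides $m_1m_2$ for large $n$. Bold letters denote sequences of length $n$, and $p$ applied to them denotes the product of the single-letter laws.

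\smallskip
\emph{The code.} Draw independent words $\mathbf u(j_1)\sim p(\mathbf u)$ for $j_1\in[m_1]$ from the law of $U_f$. Given these, draw independent words $\mathbf v_f(j)\sim p(\mathbf v_f|\mathbf u(j_1))$ for $j=(j_1,j_2)\in[m_1]\times[m_2]$, and $\mathbf v_b(k)\sim p(\mathbf v_b)$ for $k\in[m_3]$. Call this collection $\mathcal B$. Independently for each $k$, draw $F(\cdot,k)$ uniformly from the maps $[m_1]\times[m_2]\to[m]$ that take every value equally often. Two distinct pairs $(j,k)$ and $(j',k')$ have the same image with probability $1/m$ if $k\ne k'$, and with probability $(m_1m_2/m-1)/(m_1m_2-1)\le1/m$ if $k=k'$.

Bob sends $\mathbf v_b(K)$ for a uniform $K\in[m_3]$, and Alice decodes $\hat K$. She chooses $J=(J_1,J_2)$ uniformly among the solutions of
\[
F(J,\hat K)=W
\]
and sends $\mathbf v_f(J)$. Bob decodes $\hat J$ and outputs $\hat W=F(\hat J,K)$.\footnote{Formally, Bob's decoder is given his channel input $\mathbf X_b$ and not $K$. It can use the most likely value of $K$ given $\mathbf X_b$. This is at least as reliable as $\hat K$, because $K\to\mathbf X_b\to\mathbf Y_b$ is a Markov chain for each codebook.}

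The message is uniform, and all its values have equally many solutions. Hence $J$ is uniform given $\mathcal B$, $F$ and the whole backward transmission. So \emph{the two channels carry independent uniform indices, and $F$ is independent of these indices, the codebooks and the channel outputs taken together}. In particular, the selected words $\mathbf U,\mathbf V_f,\mathbf V_b$ and the outputs have the product law $p$.

\smallskip
\emph{Reliability.} This is the usual random coding argument. Alice looks for the unique $k$ with
\[
p(\mathbf Y_b|\mathbf v_b(k))/p(\mathbf Y_b)>2^{n(1-\delta/2)I_3}.
\]
By the law of large numbers, the true index passes with probability tending to one. For any other index the ratio has mean at most one. By Markov's inequality, some wrong index therefore passes with probability at most $2^{-n\delta I_3/2}$. Bob finds $J_1$ and then $J_2$ in the same way, using the ratios $p(\mathbf Y_f|\mathbf u(j_1))/p(\mathbf Y_f)$ and $p(\mathbf Y_f|\mathbf v_f(J_1,j_2))/p(\mathbf Y_f|\mathbf u(J_1))$, with $I_1$ and $I_2$ in place of $I_3$. (If $I_\ell=0$, then $m_\ell=1$ and there is nothing to decode.) Thus $\Pr\{\hat K\ne K\}\to0$ and $P_e\to0$.

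\smallskip
\emph{Secrecy.} Let $A=(J,K)$ and $T=(\mathcal B,J_1,\mathbf Z_f,\mathbf Z_b)$, and let $q$ be the conditional law of $(\mathbf Z_f,\mathbf Z_b)$ given $(\mathcal B,J_1)$. By Bayes' rule,
\begin{equation}\label{e:bayes}
mP(A|T)=\left[\frac{m}{m_2m_3}\,
\frac{p(\mathbf Z_f|\mathbf V_f)\,p(\mathbf Z_b|\mathbf V_b)}{p(\mathbf Z_f|\mathbf U)\,p(\mathbf Z_b)}\right]
\cdot\frac{p(\mathbf Z_f|\mathbf U)\,p(\mathbf Z_b)}{q(\mathbf Z_f,\mathbf Z_b)} .
\end{equation}
By the law of large numbers, $\frac1n\log$ of the bracket tends in probability to $R+I_E-(1-\delta)(I_2+I_3)$, which is negative by (\ref{e:rates}). The last factor has mean at most one, because given $(\mathcal B,J_1)$ its numerator is a probability mass function. So $mP(A|T)\to0$ in probability, and
\[
\E\log\bigl(1+mP(A|T)\bigr)\le1+\Pr\{mP(A|T)>1\}\log(1+m)=o(n).
\]
Also $F(A)=W$ whenever $\hat K=K$, so $H(F(A)|W)=o(n)$ by Fano's inequality. Lemma~\ref{l:hash} now gives
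\[
H(W|T,F)\ge H(F(A)|T,F)-H(F(A)|W)\ge\log m-o(n).
\]

The average of $P_e+\frac1nI(W;\mathbf Z_f,\mathbf Z_b)$ over the choice of $(\mathcal B,F)$ thus tends to zero. Fix a choice that does no worse than the average. This code uses a backward block followed by a forward block. Run $B$ independent copies of it in $B+1$ blocks, with copy $i$ using backward block $i$ and forward block $i+1$. The error probability and the leakage grow by a factor of at most $B$, so $RB/(B+1)$ is achievable. Let $B\to\infty$.\done

No case distinction was made on the signs of the forward and backward differences, or on which term attains the minimum. The wiretap coding theorem was not used, and its direct part is the special case of constant $U_f$ and $V_b$.

\section{Gaussian Wiretap Channel with Perfect Feedback}

In this section Bob receives $Y_i$, and Eve receives $Z_i$ and a noisy copy $\bar Y_i$ of the feedback, where
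\[
Y_i=X_i+N_i,\qquad Z_i=X_i+M_i,\qquad \bar Y_i=Y_i+S_i .
\]
The triples $(N_i,M_i,S_i)$ are independent copies of a zero-mean Gaussian vector $(N,M,S)$ with covariance matrix $\mathbf C$, and $\sigma_N^2=\E N^2>0$. Alice knows $Y^{i-1}$ at time $i$ and has the power constraint $\frac1n\sum_i\E X_i^2\le P$, where $P>0$. Bob decodes from $Y^n$. Achievability is defined as in Section~\ref{s:model}, with $(Z^n,\bar Y^n)$ as Eve's observation. Put
\[
\gamma=\frac{\sqrt P}{\sigma_N},\qquad \alpha=\sqrt{1+\gamma^2},\qquad
\mathcal C_f=\log\alpha=\frac12\log\Bigl(1+\frac P{\sigma_N^2}\Bigr).
\]
For every $\mathbf C$ we have $\mathcal C_{sf}\le\mathcal C_f$, by Fano's inequality and the usual bound $I(W;Y^n)\le\sum_i[h(Y_i)-h(N_i)]\le n\mathcal C_f$.

We first recall the SK scheme \cite{SK} and its error analysis. Divide $[-\frac12,\frac12]$ into $m$ equal intervals, let $\theta$ be the midpoint of the $W$-th, and fix $c>0$. Alice sends
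\begin{equation}\label{e:sk}
X_1=c\,\theta,\qquad X_2=\gamma(X_1-Y_1)=-\gamma N_1,\qquad
X_{i+1}=\alpha X_i-\frac{\gamma^2}{\alpha}Y_i=\frac{X_i-\gamma^2N_i}{\alpha}\quad(i\ge2).
\end{equation}
By induction, for $i\ge2$ the input $X_i$ is a linear function of $N^{i-1}$ alone. Its variance is $P$, since $(P+\gamma^4\sigma_N^2)/\alpha^2=P$. The power constraint therefore holds exactly if $c\le2\sqrt P$, and in the limit for any fixed $c$. The version in \cite{GBP} has $c=\alpha$.

Bob chooses the point $c\,\theta$ nearest to $\hat X=Y_1+\gamma\sum_{i=2}^n\alpha^{-i}Y_i$. Dividing the recursion by $\gamma\alpha^{i-1}$ and telescoping gives $X_1-\hat X=X_{n+1}/(\gamma\alpha^{n-1})$, which has mean zero and variance $\sigma_N^2\alpha^{2-2n}$. The points are $c/m$ apart, so Chebyshev's inequality yields
\begin{equation}\label{e:pe}
P_e\le\left(\frac{2\sigma_N\,m}{c\,\alpha^{n-1}}\right)^2 .
\end{equation}
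For $m=\lceil2^{nR}\rceil$ with $R<\mathcal C_f$, this tends to zero.

The next result is Theorem 5.1 of \cite{GBP}. Nonsingularity of $\mathbf C$ is the condition $c_2\ne0$ at the end of the proof given there.

\begin{thm}\label{t:sk}
Suppose that $\mathbf C$ is nonsingular, with smallest eigenvalue $\lambda$. For all $n$ and $m$, the SK scheme satisfies
\begin{equation}\label{e:leak}
I(W;Z^n,\bar Y^n)\le\frac12\log\Bigl(1+\frac{c^2}{2\lambda}\Bigr).
\end{equation}
Hence $\mathcal C_{sf}=\mathcal C_f$, and the SK scheme achieves the secrecy capacity.
\end{thm}

\noindent\textbf{Proof:} For $\mathbf e=(0,1,1)^T$, the matrix $\mathbf C-\frac\lambda2\mathbf e\mathbf e^T$ is nonnegative definite. We may therefore write $M_1=M'+G$ and $S_1=S'+G$, where $G\sim\mathcal N(0,\lambda/2)$ is independent of $(N_1,M',S')$. Then
\[
Z_1=(X_1+G)+M',\qquad \bar Y_1=(X_1+G)+N_1+S',
\]
and by (\ref{e:sk}) Eve's later observations involve only $N_1$ and the later noises. Everything she sees is thus a function of $X_1+G$ and of noises independent of $(W,G)$. By data processing,
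\[
I(W;Z^n,\bar Y^n)\le I(X_1;X_1+G)\le\frac12\log\Bigl(1+\frac{c^2/4}{\lambda/2}\Bigr).
\]
The last claim follows from (\ref{e:pe}) and $\mathcal C_{sf}\le\mathcal C_f$.\done

Neither (\ref{e:pe}) nor (\ref{e:leak}) uses the distribution of $W$. Substituting a small $c$ in both gives a stronger form of secrecy.

\begin{cor}
Let $\mathbf C$ be nonsingular, $m=\lceil2^{nR}\rceil$ and $0<\delta<\mathcal C_f-R$. With $c=2^{-n\delta}$, both $P_e$ and the unnormalized leakage $I(W;Z^n,\bar Y^n)$ decay exponentially in $n$, uniformly over all message distributions.
\end{cor}

The rest of this section is not needed for the results above. The model in \cite{GBP} also admits singular $\mathbf C$, provided that the variances are positive and the correlation coefficients have modulus less than one. Two such examples arise from independent standard Gaussian $N$ and $M$. If $S=N-M$, then $Z_i+\bar Y_i=2Y_i$, so Eve knows all that Bob receives and no scheme of positive rate is secure. If $S=-N-M$, then $Z_1+\bar Y_1=2X_1$, so the SK scheme reveals the message. Theorem~\ref{t:sk} therefore does not extend to all singular $\mathbf C$. For the capacity formula, however, the first kind of failure is the only one. We show this by taking a key from a fed-back output, an idea of Ahlswede and Cai \cite{AC}. That one noiseless real feedback symbol can carry an unlimited key is noted in \cite{DG}.

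\begin{thm}
Let $\mathbf C$ be any covariance matrix with $\sigma_N^2>0$. If
\begin{equation}\label{e:deg}
N=(1-t)M+t(N+S)\quad\text{almost surely, for some real } t,
\end{equation}
then $\mathcal C_{sf}=0$. Otherwise $\mathcal C_{sf}=\mathcal C_f$, and this rate is achieved by one preliminary channel use followed by the SK scheme applied to an encrypted message.
\end{thm}

\noindent\textbf{Proof:} Under (\ref{e:deg}), Eve can compute $Y_i=(1-t)Z_i+t\bar Y_i$. Fano's inequality then gives $(1-P_e)\log m\le1+I(W;Z^n,\bar Y^n)$, so $\mathcal C_{sf}=0$.

Otherwise, let Alice first send an independent symbol $X_0\sim\mathcal N(0,P)$, and put $T=(Z_0,\bar Y_0)$. Given $T$, the output $Y_0$ is Gaussian with a constant variance $v$. If $v=0$, then $Y_0=sZ_0+t\bar Y_0$ for some $s$ and $t$. Since $X_0$ is independent of the noise, this forces $s+t=1$ and then (\ref{e:deg}). Hence $v>0$.

The conditional density of $Y_0$ is at most $1/\sqrt{2\pi v}$, so $A=\lfloor mY_0/\sqrt{2\pi v}\rfloor$ satisfies $P(A|T)\le1/m$. Apply Lemma~\ref{l:hash} to a map with independent uniform values. It yields a fixed map $f$ into $[m]$ such that $K=f(A)$ has $H(K|T)\ge\log m-1$. Both Alice and Bob know $K$. Alice sends $W\oplus K$, the sum modulo $m$, with the SK scheme, and this is reliable for every $R<\mathcal C_f$ by (\ref{e:pe}). Eve's later observations depend only on $W\oplus K$ and fresh noise. As $W$ is independent of $(K,T)$, the total leakage is at most
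\[
I(W;T,W\oplus K)=H(W\oplus K|T)-H(K|T)\le1 .
\]
Thus every $R<\mathcal C_f$ is achievable.\done

\end{document}
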